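# Mean-Field Equilibria and Optimal Fleet Size in Heterogeneous Car-Sharing Systems with Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In station-based car sharing, a user books a parking space at her destination when she takes a car. Fricker and Bourdais analysed the mean-field equilibrium for identical stations and conjectured the optimal fleet size. We study a city made of zones with different capacities, demands and trip times. The equilibrium is unique if the demand matrix is reversible, or if mean trip times depend only on the destination. Otherwise the number of stable equilibria can be exponential in the number of zones. When demand and trip times are symmetric, the equilibrium number of cars on the road has a single peak as a function of the fleet size. The peak is reached exactly when available cars and available spaces are equally numerous. For identical stations of capacity at least two, we prove the first conjecture of Fricker and Bourdais. Their second conjecture, that more traffic means more problematic stations, holds up to the optimal fleet size but fails for every capacity at least seven. Global convergence to equilibrium is not proved.

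## I. Introduction

### A. Context

A car-sharing trip needs a car at its origin and a space at its destination. A larger fleet supplies more of the first and leaves fewer of the second. Reservation sharpens this conflict, because a car on the road keeps a space that nobody else can use. The operator wants to know how many cars to deploy, and whether that number determines the state of the city.

Fricker and Bourdais [1] addressed both questions for identical stations and uniformly chosen destinations. Real stations differ in size and popularity, and real destinations depend on the origin. The equilibrium is then a nonlinear system with two unknowns per zone. This paper studies that system.

### B. Related works

For homogeneous bike sharing, without reservation, Fricker and Gast [2] found the optimal number of bikes per station. It is $K/2+\lambda/\mu$, where $K$ is the capacity, $\lambda$ the demand and $1/\mu$ the mean trip time. Fricker and Tibi [3] treat heterogeneous networks through the product form of their invariant measure. This tool is not available with reservation.

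With reservation, [1] proves uniqueness of the homogeneous equilibrium. It also finds a symmetry between empty and saturated stations, which is our starting point, and deduces that the proportion of problematic stations has a critical point. Conjecture 1 of [1] says that this point is the unique minimum. Conjecture 2 says that performance worsens with traffic at any fixed fleet size. An extension to clusters, with destinations independent of origins, is announced without proof.

For booking of both cars and spaces, [4] proves the homogeneous mean-field limit, and uniqueness of its equilibrium when booking times are short. Fayolle and Fricker [5] prove convergence to equilibrium in the homogeneous model with infinite capacity, and state the finite-capacity case with a sketch of proof.

Several ideas used here come from elsewhere. Dallery, Liu and Towsley [6] combine symmetry and concavity to find the best population in closed fork-join networks, which have no choice of route. Our one-station inequalities are classical consequences of log-concavity [7], [8]. The cut argument in Theorem 1 is in the tradition of comparison principles for nonlinear network flows [9]. The mechanism of Theorem 2 resembles the bistability caused by alternative routing in loss networks [10].

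### C. Outline of the paper

Section II describes a model with an arbitrary irreducible origin–destination matrix.

Section III proves uniqueness of the equilibrium in two cases: reversible demand with arbitrary trip times, and arbitrary demand with trip times depending only on the destination (Theorem 1). If trip times depend on the origin instead, there can be many stable equilibria. Each of them traps the stochastic system for an exponentially long time (Theorem 2).

Section IV contains the sizing rule (Theorem 3). Suppose that demand and mean trip times are the same in both directions. Then, for any geography, capacities and load, the equilibrium number of cars on the road is maximal exactly when

$$\text{number of cars}=\tfrac12\,(\text{number of parking spaces}+\text{number of cars on the road}).$$

Equivalently, more cars help as long as available spaces outnumber available cars, and they hurt afterwards. Applying this test requires no estimate of the demand. The same section settles the two conjectures of [1] (Theorem 4).

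Section V treats double reservation with common mean booking and trip times, and Section VI concludes.

## II. Stochastic Model

### A. Main Notations

| Symbol | Meaning |
|---|---|
| $N$ | Number of stations |
| $p_i$, $K_i$ | Limiting proportion and capacity of the stations in zone $i$ |
| $s$ | Limiting number of cars per station |
| $N\lambda_{ij}$, $\tau_{ij}$ | Request rate and mean trip time from zone $i$ to zone $j$ |
| $V$, $E$, $R$ | Available cars, available spaces and reserved spaces at a station |
| $v_i$, $e_i$, $r_i$ | Means of $V$, $E$, $R$ in zone $i$ |
| $a_i$, $b_i$ | Probabilities of $\{V>0\}$ and $\{E>0\}$ in zone $i$ |
| $\bar K$, $\bar v$, $\bar e$, $\bar r$ | City averages, for instance $\bar K=\sum_i p_iK_i$ |

### B. Model description

There are finitely many zones, with $p_i>0$ and $K_i\ge1$, and $0<s<\bar K$. Requests from zone $i$ to zone $j$ form a Poisson process with rate $N\lambda_{ij}$. The matrix $(\lambda_{ij})$ is nonnegative, nonzero and irreducible.

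Each request picks its origin and destination stations uniformly in the two zones. It is lost unless the origin has an available car and the destination has an available space. If it is accepted, the car leaves and the space is reserved. The car parks there after an exponential time with mean $\tau_{ij}>0$.

The model of [1] has one zone, with $\lambda_{11}=\lambda$ and $\tau_{11}=1/\mu$.

### C. Dynamical System

A station of zone $i$ has state $(V,E,(R_j))$, where $R_j$ counts the spaces reserved by trips from zone $j$, for $\lambda_{ji}>0$. Thus $R=\sum_jR_j$ and $V+E+R=K_i$. Let $Y^N(t)$ be the family of empirical distributions of these states, one for each zone.

For such a family $y=(y_i)$, put $a_i=y_i(V>0)$ and $b_i=y_i(E>0)$. Let $L_i(y)$ be the generator that changes the status of one space as follows:

- $E\to R_j$ at rate $\lambda_{ji}a_j/p_i$, if $E>0$;
- $R_j\to V$ at rate $R_j/\tau_{ji}$;
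- $V\to E$ at rate $\sum_j\lambda_{ij}b_j/p_i$, if $V>0$.

The mean-field equation is

$$\dot y_i=y_iL_i(y).\tag{1}$$

The Markov process $Y^N$ has jumps of size $O(1/N)$ at total rate $O(N)$, and its drift converges uniformly to the polynomial field in (1). The standard approximation theorem [11] therefore applies. For $t_0,\delta>0$ there is $c>0$ such that, for large $N$ and any initial state $y(0)=Y^N(0)$,

$$\mathbb P\Big(\sup_{t\le t_0}|Y^N(t)-y(t)|>\delta\Big)\le e^{-cN}.\tag{2}$$

Let $J_{ij}=\lambda_{ij}a_ib_j$ be the flow of accepted trips. Equation (1) gives

$$p_i\dot e_i=\sum_j(J_{ij}-J_{ji}),\qquad \frac{d}{dt}\,\mathbb E_{y_i}R_j=\frac{J_{ji}}{p_i}-\frac{\mathbb E_{y_i}R_j}{\tau_{ji}}.\tag{3}$$

Hence the compact convex set $\mathcal Y_s=\{y:\bar K-\bar e=s\}$ is forward invariant.

## III. Steady-State Behavior

### A. Probabilistic Interpretation of the ODE

For fixed $y$, the $K_i$ spaces of a station circulate in a closed queueing network. The nodes $V$ and $E$ have one server each, and the nodes $R_j$ have infinitely many.

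For $a,b,r>0$, let $\pi_K(a,b,r)$ be the law

$$\mathbb P(V=k,E=m,R=l)=\frac{1}{Z_K(a,b,r)}\,a^kb^m\frac{r^l}{l!},\qquad k+m+l=K.$$

It depends only on the ratios of $a,b,r$. Set $Q_K=Z_K/Z_{K-1}$, which is homogeneous of degree one. A shift of index gives

$$\mathbb P(V>0)=a/Q_K,\qquad \mathbb P(E>0)=b/Q_K.\tag{4}$$

Write $v=\mathbb EV$ and $e=\mathbb EE$, and define the *elasticities*

$$\alpha=a\,\partial_a\log Q_K,\qquad \beta=b\,\partial_b\log Q_K,\qquad\gamma=r\,\partial_r\log Q_K.$$

**Property 1.** *Let $K\ge1$.*

*(i) The numbers $\alpha,\beta,\gamma$ are positive and sum to $1$.*

*(ii) Both $\alpha-\beta$ and $v-e$ have the sign of $a-b$. If $a\le b$, then $\alpha\le(a/b)\beta$.*

*(iii) As a function of $(a/b,r/b)$, the mean $e$ is strictly decreasing in each variable. The same holds for $v$ as a function of $(b/a,r/a)$.*

*Proof.* See the Appendix. ∎

**Proposition 1.** *The equilibrium points of (1) with $0<s<\bar K$ are in bijection with the positive solutions $(a_i,b_i)$ of*

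$$\sum_jJ_{ij}=\sum_jJ_{ji}=:T_i,\tag{5}$$

$$Q_{K_i}(a_i,b_i,r_i)=1,\quad\text{where}\quad r_i=\frac1{p_i}\sum_j\tau_{ji}J_{ji}.\tag{6}$$

*At such a point, $(V,E,R)$ has law $\pi_{K_i}(a_i,b_i,r_i)$ in zone $i$.*

*Proof.* At an equilibrium, (3) gives (5) and the formula for $r_i$.

Suppose $a_i=0$. Then $T_i=r_i=0$, so $b_i=1$, and $a_j=0$ whenever $\lambda_{ji}>0$. Irreducibility then gives $s=0$. In the same way, $b_i=0$ gives $a_i=1$, then $b_j=0$ whenever $\lambda_{ij}>0$, and finally $s=\bar K$. So all $a_i$ and $b_i$ are positive.

For any positive solution of (5), the closed network of zone $i$ is irreducible. Its invariant law has product form [12], with weights $p_ia_i/T_i$ for $V$, $p_ib_i/T_i$ for $E$, and $\tau_{ji}J_{ji}/T_i$ for $R_j$. Multiplying the weights by $T_i/p_i$ and merging the nodes $R_j$ gives $\pi_{K_i}(a_i,b_i,r_i)$. By (4), this law reproduces $a_i$ and $b_i$ if and only if (6) holds. ∎

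### B. Existence and Uniqueness of the Equilibrium Point

We consider two assumptions.

- **(R)** Demand is *reversible*: there are $c_i>0$ with $c_i\lambda_{ij}=c_j\lambda_{ji}$.
- **(D)** Mean trip times depend only on the *destination*: $\tau_{ij}=\tau_j$.

Assumption (R) covers every gravity model $\lambda_{ij}=\ell_ig_jf_{ij}$ with $f$ symmetric, including the clusters of [1]. Assumption (D) covers every demand matrix when there is a common mean trip time.

Under (R), put $\kappa_i=a_i/(c_ib_i)$. Equation (5) becomes $\sum_jc_i\lambda_{ij}b_ib_j(\kappa_i-\kappa_j)=0$. A maximum of $\kappa_i$ therefore propagates to all zones. So (5) is equivalent to

$$a_i=\kappa\,c_ib_i\quad\text{for a common }\kappa>0,\tag{7}$$

and then $J_{ij}=J_{ji}$.

**Theorem 1.** *Assume (R) or (D). For each $s\in(0,\bar K)$, equation (1) has exactly one equilibrium point in $\mathcal Y_s$, and it depends continuously on $s$. In every zone, $a_i$ is strictly increasing in $s$, while $b_i$ and $e_i$ are strictly decreasing.*

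*Proof.* By Brouwer's theorem, the time-$1/k$ map of (1) has a fixed point in $\mathcal Y_s$. Any limit of these points as $k\to\infty$ is an equilibrium. This proves existence.

Now take two distinct positive solutions $(a,b)$ and $(a',b')$ of (5)–(6), with any fleet sizes. Put

$$u_i=\log(a_i'/a_i),\qquad w_i=\log(b_i/b_i').$$

We claim that all the $u_i$ and $w_i$ have the same strict sign. Apply the mean value theorem to $\log Q_{K_i}$ in logarithmic coordinates. By Property 1(i), there are positive $\alpha_i,\beta_i,\gamma_i$ with sum $1$ such that

$$\alpha_iu_i-\beta_iw_i+\gamma_i\log(r_i'/r_i)=0.\tag{8}$$

*Case (D).* Build a graph with two vertices $V_i,E_i$ for each zone. An arc $V_i\to E_j$ carries $J_{ij}$ when $\lambda_{ij}>0$, and an arc $E_i\to V_i$ carries $T_i$. The graph is strongly connected, and by (5) both solutions define circulations on it. Give $V_i$ the potential $u_i$ and $E_i$ the potential $w_i$.

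From the first solution to the second, the change of flow on $V_i\to E_j$ has the sign of $u_i-w_j$. Under (D) we have $T_i'/T_i=r_i'/r_i$. By (8), the change on $E_i\to V_i$ therefore has the sign of $\beta_iw_i-\alpha_iu_i$.

Let $S$ be the set of vertices with positive potential. Flow strictly increases on every arc leaving $S$ and strictly decreases on every arc entering $S$. But the net flow out of $S$ is zero for both solutions. So $S$ is empty or contains every vertex. The same holds for the vertices with negative potential. The potentials are not all zero, which proves the claim.

*Case (R).* Exchange the solutions if necessary so that $t=\log(\kappa'/\kappa)\ge0$. By (7), $u_i+w_i=t$. The ratio $r_i/b_i$ is a nonnegative linear combination of the $a_j$. Hence $\log(r_i'/r_i)=\hat u_i-w_i$, where $\min_ju_j\le\hat u_i\le\max_ju_j$. Equation (8) becomes

$$w_i=\alpha_it+\gamma_i\hat u_i.$$

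Let $\delta$ be the largest distance from one of the $w_i$ to the interval $[0,t]$. Then $\hat u_i\in[-\delta,t+\delta]$, so

$$\alpha_it-\gamma_i\delta\le w_i\le(1-\beta_i)t+\gamma_i\delta.$$

Thus $\delta\le\delta\max_i\gamma_i$, which forces $\delta=0$. If $t=0$, the two solutions coincide. So $t>0$, and the same bounds give $0<w_i<t$. This proves the claim.

In both cases we may now assume $a_i'>a_i$ and $b_i'<b_i$ for all $i$. Then $a_i/b_i$ and $r_i/b_i=\sum_j\tau_{ji}\lambda_{ji}a_j/p_i$ both increase. Property 1(iii) gives $e_i'<e_i$, hence $s'>s$. This proves uniqueness and monotonicity. Continuity follows from uniqueness, because the set of all equilibria is compact. ∎

We record the two limits. As $s\to0$, we have $a_i\to0$ and $b_i\to1$. As $s\to\bar K$, we have $b_i\to0$, then $r_i\to0$ by (6), and so $a_i\to1$. Under (R), the map $s\mapsto\kappa$ is therefore an increasing homeomorphism from $(0,\bar K)$ onto $(0,\infty)$.

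### C. Multiple Equilibrium Points

In assumption (D), the destination cannot be replaced by the origin.

**Theorem 2.** *For every $d\ge1$ there is a system with $3d+1$ zones, unit capacities and mean trip times depending only on the origin, such that for some $s$ equation (1) has at least $2^d$ equilibria that are locally exponentially stable in $\mathcal Y_s$.*

*For each such equilibrium $\bar y$ and each $\delta>0$, there is $c>0$ such that $Y^N(0)\to\bar y$ implies*

$$\mathbb P\big(|Y^N(t)-\bar y|\le\delta\ \text{ for all }t\le e^{cN}\big)\to1.$$

The construction uses three zones $A,B,C$. When $B$ lacks spaces, cars accumulate in $A$, and more of them go to $C$. Trips from $C$ to $B$ are long, so their reservations keep $B$ short of spaces.

*Proof.* **The network.** Equation (1) depends on $p$ and $\lambda$ only through their ratios, so we need not normalize $p$. Take a zone $0$ with $p_0=1/\varepsilon$, and $d$ triples $(A,B,C)$ of zones of weight $1$. For each triple, the nonzero demands are

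$$\lambda_{0A}=2\eta\varepsilon,\quad\lambda_{AB}=10^4\varepsilon,\quad\lambda_{AC}=\lambda_{CB}=100\,\varepsilon,\quad\lambda_{B0}=1,$$

where $\eta$ is chosen below. Trips from a zone $C$ have mean $1/\varepsilon$, and all others have mean $1$. Choose the fleet so that $\sum_ip_ib_i=1/(2\varepsilon)$, that is,

$$b_0=\tfrac12-\varepsilon\sum_{i\ne0}b_i.$$

Write $r_{ji}=\mathbb E_{y_i}R_j$. As coordinates on $\mathcal Y_s$, take for each triple

$$x=(1-b_A,\ 1-b_C,\ r_{CB}),\qquad f=(r_{0A},\ r_{AC},\ r_{AB},\ r_{B0},\ a_B).$$

By (3), each of the first four components of $f$ satisfies $\dot r_{ji}=-r_{ji}+O(\varepsilon)$. Also $\dot a_B=r_{AB}-a_B/2+O(\varepsilon)$. Collecting all triples, (1) takes the form

$$\dot x=\varepsilon\,G(x,f,\varepsilon),\qquad\dot f=Df+\varepsilon\,H(x,f,\varepsilon).\tag{9}$$

Here $G$ and $H$ are polynomial, and $D$ has eigenvalues $-1$ and $-1/2$. At $f=0$ and $\varepsilon=0$ the triples decouple, and each has

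$$\begin{aligned}G_1&=\eta(1-x_1)-10^4x_1(1-x_3)-100\,x_1(1-x_2),\\ G_2&=100\,x_1(1-x_2)-100\,x_2(1-x_3),\\ G_3&=100\,x_2(1-x_3)-x_3.\end{aligned}$$

**Two stable zeros for one triple.** The equations $G_2=G_3=0$ hold on the curve

$$x_3=z,\qquad x_2=\frac{z}{100(1-z)},\qquad x_1=\frac{z}{100(1-x_2)}.$$

Let $z_0$ be the first positive $z$ with $x_1=1$. On $(0,z_0)$ the curve lies in $(0,1)^3$, and its tangent $x'(z)$ has positive entries. Along it,

$$G_1=(1-x_1)(\eta-F(z)),\qquad F(z)=\frac{10^4x_1(1-z)+z}{1-x_1}.$$

We have $z_0>9/10$ and

$$F(0)=0,\quad F(\tfrac12)=\tfrac{5099}{197}>25,\quad F(\tfrac9{10})=\tfrac{9819}{901}<11,\quad F(z_0-)=\infty.$$

Choose $\eta\in(11,25)$ outside the finitely many critical values of the rational function $F$. Then $F=\eta$ and $F'>0$ at some $z<1/2$ and at some $z>9/10$.

At either point, the Jacobian $M$ of $(G_1,G_2,G_3)$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its eigenvalue $\nu$ of largest real part is real and has a positive left eigenvector. Differentiating along the curve gives

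$$Mx'=(-(1-x_1)F',\,0,\,0)^{\mathsf T}.$$

Multiplying by that eigenvector shows $\nu<0$.

**Perturbation.** Choosing one of the two points in each triple gives $2^d$ solutions of $G=0$, $Df+\varepsilon H=0$ at $\varepsilon=0$. There the Jacobian of this system is block triangular and invertible. All these solutions therefore persist for small $\varepsilon>0$.

They are probability distributions. Indeed, all the $b_i$ and $a_0,a_A,a_C$ are positive by continuity. Then $J_{B0}=J_{AB}+J_{CB}>0$ gives $a_B>0$, and $r_{ji}=\tau_{ji}J_{ji}/p_i>0$.

The Jacobian of (9) has diagonal blocks $\varepsilon\,\partial_xG$ and $D+O(\varepsilon)$, and off-diagonal blocks $O(\varepsilon)$. Thus $5d$ eigenvalues tend to those of $D$. By the Schur complement formula, the other $3d$ eigenvalues, divided by $\varepsilon$, tend to those of the matrices $M$. For small $\varepsilon$, all have negative real part. Fix such an $\varepsilon$.

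**Exit time.** By stability, there are $\delta'<\delta$ and $t_0$ with the following property. Solutions started in $\mathcal Y_s$ within $2\delta'$ of $\bar y$ stay within $\delta/2$ of it, and are within $\delta'/2$ at time $t_0$.

The process $Y^N$ is always at distance $o(1)$ from $\mathcal Y_s$. Start it within $\delta'$ of $\bar y$. By (2) and continuity of the flow, except with probability $e^{-c'N}$ it stays within $\delta$ up to time $t_0$ and is then within $\delta'$ again. The Markov property and a union bound give the result with $c=c'/2$. ∎

### D. Convergence to the Equilibrium Point

Theorem 1 does not assert that the equilibrium is attracting, or that the invariant measures of $Y^N$ concentrate on it. We prove neither statement. As in [1], the performance results below concern the equilibrium of (1).

## IV. System Performance

### A. Choice of the metric

Our main metric is the number of cars on the road per station,

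$$\bar r=\sum_{i,j}\tau_{ij}J_{ij}.$$

It is proportional to revenue when users pay by the minute. With a common mean trip time $\tau$, it equals $\tau T$, where $T=\sum_iT_i$ is the rate of successful trips. Maximizing it then also minimizes the proportion of lost users.

For one zone we also use the two metrics of [1], the proportion of problematic stations and its upper bound:

$$P_b=\mathbb P(V=0\text{ or }E=0),\qquad P_b^+=2-a-b.$$

### B. Optimal Fleet Size

**Theorem 3.** *Assume $\tau_{ij}=\tau_{ji}$, and consider the equilibrium as a function of $s$.*

*(i) If $\lambda_{ij}=\lambda_{ji}$, there is $s^*\in(0,\bar K)$ such that $\bar r$ is strictly increasing on $(0,s^*]$ and strictly decreasing on $[s^*,\bar K)$. In every zone, $v_i-e_i$ and $a_i-b_i$ have the sign of $s-s^*$. Moreover, $s^*$ is the unique solution of*

$$s=\tfrac12\big(\bar K+\bar r(s)\big).\tag{10}$$

*(ii) Under (R), $\bar r$ is strictly increasing on the interval where $v_i\le e_i$ for all $i$. It is strictly decreasing on the interval where $v_i\ge e_i$ for all $i$.*

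The difficulty is that zones compete. When one zone sends more trips, it reserves more spaces in the others and reduces their availability. The proof shows that these indirect effects never reverse the direct one.

*Proof.* Assume (R), and use $t=\log\kappa$ as the parameter. Let $\alpha_i,\beta_i,\gamma_i$ be the elasticities at the equilibrium, and set

$$\Gamma=\operatorname{diag}(\gamma_i),\qquad P_{ij}=\frac{\tau_{ji}J_{ji}}{p_ir_i},\qquad\langle f,g\rangle=\sum_ip_ir_if_ig_i.$$

The matrix $P$ is stochastic. It is self-adjoint for this scalar product, because $\tau_{ij}J_{ij}$ is symmetric.

Substitute (7) into the equations $\log Q_{K_i}=0$. Their Jacobian with respect to $(\log b_j)$ is $I+\Gamma P$, which is invertible since $\max_i\gamma_i<1$. By the implicit function theorem and uniqueness, the equilibrium is smooth in $t$.

Let primes denote derivatives in $t$, and put $\xi_i=(\log a_ib_i)'$. Then

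$$(\log a_i)'=\frac{\xi_i+1}2,\qquad(\log b_i)'=\frac{\xi_i-1}2,$$

$$(\log J_{ij})'=\frac{\xi_i+\xi_j}2,\qquad(\log r_i)'=\frac{\xi_i+(P\xi)_i}2.$$

Differentiating (6) and the formula for $\bar r$ gives

$$(I+\Gamma P)\,\xi=\beta-\alpha,\qquad\bar r\,'=\langle\mathbf 1,\xi\rangle.\tag{11}$$

The map $h\mapsto\mathbf 1-P\Gamma h$ sends the cube $\{0\le h\le\mathbf 1\}$ into itself and contracts the supremum norm. Its fixed point satisfies $h_i\ge1-\max_j\gamma_j>0$. Since $\mathbf 1=(I+P\Gamma)h$, self-adjointness and (11) yield

$$\bar r\,'=\langle h,(I+\Gamma P)\xi\rangle=\sum_ip_ir_ih_i\,(\beta_i-\alpha_i).\tag{12}$$

By Property 1(ii) and (7), both $\beta_i-\alpha_i$ and $e_i-v_i$ have the sign of $1-\kappa c_i$. So $\bar r\,'>0$ for $\kappa<1/\max_ic_i$, and $\bar r\,'<0$ for $\kappa>1/\min_ic_i$. As $\kappa$ increases with $s$, this proves (ii).

For (i), take $c_i=1$ and let $s^*$ correspond to $\kappa=1$. Only (10) remains to be checked. From $\bar K=\bar v+\bar e+\bar r$ and $s=\bar v+\bar r$ we get

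$$2s-\bar K-\bar r=\bar v-\bar e,$$

which vanishes only at $s^*$. ∎

### C. Proportion of Problematic Stations

Consider one zone with traffic $\rho=\lambda/\mu$, so that $r=\rho ab$. The parameters of [1] are $\rho_V=a/b=\kappa$ and $\rho_R=r/b=\rho a$. Let $s^*(\rho)$ be the fleet size of Theorem 3. By (10), $s^*(\rho)>K/2$.

If $K=1$, every station is problematic, so we take $K\ge2$. Conjecture 2 of [1] is stated for $P_b^+$ and is proposed there for $P_b$ as well.

**Theorem 4.** *Consider the equilibrium of one zone with $K\ge2$.*

*(i) For each $\rho>0$, $P_b$ is strictly decreasing in $s$ up to $s^*(\rho)$ and strictly increasing afterwards. Its unique minimum is thus at $\rho_V=1$.*

*(ii) If $s\le s^*(\rho)$ and $\rho'>\rho$, then at fleet size $s$ both $P_b$ and $P_b^+$ are strictly larger for traffic $\rho'$ than for traffic $\rho$.*

*(iii) If $K\ge7$ and $s=K-1+(K+1)/(2^{K+1}-1)$, then both $P_b$ and $P_b^+$ are strictly decreasing in $\rho$ on some interval $(0,\rho_0)$.*

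*Proof.* (i) A shift of both indices gives

$$1-P_b=\frac{ab\,Z_{K-2}}{Z_K}=\frac{ab}{Q_KQ_{K-1}}.\tag{13}$$

At equilibrium $Q_K=1$, and (11) gives $\xi=(\beta-\alpha)/(1+\gamma)$. Let $\alpha^-,\beta^-,\gamma^-$ be the elasticities of $Q_{K-1}$ at $(a,b,r)$. Then

$$\begin{aligned}\big(\log(1-P_b)\big)'&=\xi-\alpha^-\frac{\xi+1}2-\beta^-\frac{\xi-1}2-\gamma^-\xi\\&=\tfrac12\big[(1-\gamma^-)\,\xi+(\beta^--\alpha^-)\big].\end{aligned}$$

By Property 1, both terms have the sign of $1-\kappa$.

(ii) By (4),

$$\rho=\rho_R/a=\rho_R\,Q_K(1,1/\kappa,\rho_R/\kappa).$$

This expression is strictly increasing in $\rho_R$ and strictly decreasing in $\kappa$. The mean $e=K-s$ is strictly decreasing in both. Raising $\rho$ at fixed $s$ must therefore raise $\rho_R$ and lower $\kappa$. By assumption, $\kappa\le1$ initially.

By (13), $1-P_b=\kappa/(Q_KQ_{K-1})(\kappa,1,\rho_R)$. First raise the traffic to $\rho'$ at fixed $\kappa$. This raises $\rho_R$, hence $P_b$. Then lower $\kappa$ at traffic $\rho'$. By (i), this raises $P_b$ again.

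Next, $2-P_b^+=(1+\kappa)/Q_K(\kappa,1,\rho_R)$ is decreasing in $\rho_R$. Its logarithmic derivative with respect to $\log\kappa$ is $\kappa/(1+\kappa)-\alpha$. This is positive for $\kappa\le1$, because $\alpha\le\kappa\beta<\kappa(1-\alpha)$. Hence $P_b^+$ also increases.

(iii) Consider the law $\pi_K(1,q,\varepsilon)$ near $q=1/2$, $\varepsilon=0$. For $\varepsilon>0$ it is an equilibrium for the traffic $\rho=\varepsilon/\mathbb P(E>0)$.

For the law proportional to $q^k$ on $\{0,\dots,n\}$, let $m_n(q)$ be the mean and $g_n(q)$ the mass of $\{0,n\}$. Put $\delta=\mathbb P(R=1)$. Both $\delta$ and $\rho$ vanish at $\varepsilon=0$ and have a positive derivative in $\varepsilon$ there. Conditioning on $R$ gives

$$e=m_K+\delta(m_{K-1}-m_K)+O(\delta^2),$$
$$P_b=g_K+\delta(g_{K-1}-g_K)+O(\delta^2),$$

and $P_b^+$ has the same expansion as $P_b$.

Since $m_K'>0$, the condition $e=m_K(1/2)$ defines $q$ as a smooth function of $\delta$. Along this curve, both metrics have at $\delta=0$ the derivative

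$$\Theta=g_{K-1}-g_K+\frac{g_K'}{m_K'}\,(m_K-m_{K-1}),$$

where primes now denote derivatives in $q$.

Write $D_n=2^{n+1}-1$. At $q=1/2$, summing geometric series gives

$$m_n=1-\frac{n+1}{D_n},\qquad g_n=\frac12+\frac3{2D_n},$$

$$q\,m_K'=2-\frac{(K+1)^2(D_K+1)}{D_K^2},\qquad q\,g_K'=-\frac12+\frac{(3K-2)D_K+3(K+1)}{2D_K^2}.$$

In particular, $K-m_K$ is the stated fleet size. Since $(K+1)^2\ge6(K+1)$, these formulas give $g_K'/m_K'<-1/4$.

Let $\Delta=1/D_{K-1}-1/D_K>0$. Then $g_{K-1}-g_K=3\Delta/2$. Also $m_K-m_{K-1}>(K-1)\Delta$, because $D_K>2D_{K-1}$. Therefore

$$\Theta<\Delta\Big(\frac32-\frac{K-1}4\Big)\le0\qquad\text{for }K\ge7.$$

By smoothness, the derivatives stay negative for small $\rho$. ∎

In [1] it is suggested that (i) should follow from convexity of $s\mapsto P_b$. This convexity can fail. Take $K=2$ and let $\rho\to\infty$ at fixed $\rho_R$. Then $\kappa\to0$, and

$$\big(s,\ \rho(1-P_b)\big)\to\Big(\frac{\rho_R+\rho_R^2}{1+\rho_R+\rho_R^2/2},\ \frac{\rho_R}{1+\rho_R}\Big).$$

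The chords joining the points $\rho_R=2,4,10$ have slopes $13/33<793/1925$. So $1-P_b$ is not concave in $s$ for large $\rho$.

## V. Extension to a Model with Double Reservation

Suppose that users book both the car and the space, and collect the car after an exponential time with mean $\sigma>0$. Let all trips have mean $\tau$. We use the multi-zone version of the mean-field equation of [1], [4], in which a space follows the cycle

$$E\to R^r\to R\to V\to V^r\to E.$$

Here $R^r$ counts spaces booked by users who have not yet left, and $V^r$ counts booked cars. The nodes $R^r,R,V^r$ have infinitely many servers, with mean service times $\sigma,\tau,\sigma$. The nodes $E$ and $V$ keep their total rates from Section II. The fleet size $s$ is the city average of $V+V^r+R$.

**Theorem 5.** *For any irreducible demand matrix, any common means $\sigma,\tau>0$ and any $s\in(0,\bar K)$, this equation has exactly one equilibrium with fleet size $s$. If demand is symmetric, the rate $T$ of successful trips is first strictly increasing and then strictly decreasing in $s$. Its maximum is at the unique solution of $s=(\bar K+\tau T(s))/2$.*

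*Proof.* At equilibrium, the same flow $T_i/p_i$ crosses all five nodes. Merge the three infinite-server nodes. The proof of Proposition 1 then gives (5)–(6) with the common trip time $\tau+2\sigma$.

By Theorem 1, the solutions form a continuous curve parametrized by

$$\tilde s=\bar K-\bar e=\bar v+(\tau+2\sigma)T\in(0,\bar K).$$

Along this curve, $b_i/a_i$ and $r_i/a_i=(\tau+2\sigma)\sum_j\lambda_{ij}b_j/p_i$ both decrease. By Property 1(iii), $\bar v$ increases. Its limits are $0$ and $\bar K$, since $T\to0$ at both ends. The actual fleet size

$$s=\bar v+(\sigma+\tau)T=\frac{\sigma\bar v+(\sigma+\tau)\tilde s}{\tau+2\sigma}$$

is therefore a continuous, strictly increasing function of $\tilde s$ with range $(0,\bar K)$. This proves existence and uniqueness.

For symmetric demand, Theorem 3 shows that $T$ has a single peak, at the only point where $\bar v=\bar e$. Finally, $\bar v-\bar e=2s-\bar K-\tau T$. ∎

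## VI. Conclusion and Future Work

The fleet size determines the mean-field equilibrium when demand is reversible or trip times depend only on the destination. Outside these cases, the stochastic system can remember its initial state for an exponentially long time. With symmetric demand and trip times, one rule maximizes equilibrium use of the cars at every load: keep as many available cars as available spaces.

Two questions remain. One is to determine when the unique equilibrium describes the stationary regime of a large heterogeneous system. The other is to find a sizing rule for demand that is not reversible, where the symmetry used in (12) is lost.

## Appendix: Proof of Property 1

The sequences $(a^k)$, $(b^k)$ and $(r^k/k!)$ are positive and log-concave. So are their convolutions, including $(Z_n)$. Terms with a negative index are taken to be zero.

We first make one observation. Let $\mathbb P_n(X=k)$ be proportional to $f_kg_{n-k}$, where $f$ is positive and $g$ is positive and log-concave. For $n\ge1$, the density of $\mathbb P_{n-1}$ with respect to $\mathbb P_n$ is proportional to $g_{n-1-k}/g_{n-k}$. It is nonincreasing in $k$, positive at $k=0$ and zero at $k=n$. Its covariance with $X$ is therefore negative, so

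$$\mathbb E_{n-1}X<\mathbb E_nX.\tag{14}$$

(i) Let $\mathbb E_n$ now denote expectation under $\pi_n(a,b,r)$. Since $a\,\partial_a\log Z_n=\mathbb E_nV$, we have $\alpha=\mathbb E_KV-\mathbb E_{K-1}V$. Likewise, $\beta$ and $\gamma$ are the increments of the means of $E$ and $R$. All three are positive by (14), and they sum to $K-(K-1)=1$.

(ii) A shift of index gives $\mathbb P_n(V\ge k)=a^kZ_{n-k}/Z_n$, and similarly for $E$. Hence

$$v-e=\sum_{k=1}^K(a^k-b^k)\frac{Z_{K-k}}{Z_K},\qquad\alpha=\sum_{k=1}^Kd_ka^k,\qquad\beta=\sum_{k=1}^Kd_kb^k,$$

where $d_k=Z_{K-k}/Z_K-Z_{K-1-k}/Z_{K-1}$. Log-concavity gives $d_k\ge0$, and $d_K=1/Z_K>0$. The sign statements follow. If $a\le b$, then $a^k\le(a/b)b^k$ for $k\ge1$, which gives the inequality.

(iii) Given that one of $V,E,R$ equals $k$, the other two have a product-form law with total $K-k$. By (14), their conditional means are strictly decreasing in $k$. Any two of the three variables therefore have negative covariance. Thus

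$$a\,\partial_ae=\operatorname{Cov}(E,V)<0,\qquad r\,\partial_re=\operatorname{Cov}(E,R)<0.$$

The same argument applies to $v$, with $a$ and $b$ exchanged. ∎
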